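# The asymmetric VPN tree polytope: exact facet conditions, a complete description on cycles, and ball coverage on series-parallel graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the polytope that Diarrassouba, Liguori and Mahjoub associated with the asymmetric VPN tree problem. For every connected core graph containing a cycle, we give necessary and sufficient facet conditions for two families: partition inequalities whose parts are labelled by routers or by distinct clients, and subtree inequalities. The known theorems on cut-set, tree lower bound, degree-one and spanning tree inequalities are special cases. When the core graph is a cycle, we describe the polytope completely for any number of clients. For series-parallel core graphs, we describe completely the polytope that records a tree and the metric balls it meets. As a consequence, a polynomially separable relaxation is exact on these graphs whenever each client's assignment cost is a nonnegative nondecreasing function of distance. This covers the VPN objective, for which the earlier relaxation has a linear integrality gap already on cycles.

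*Keywords:* Asymmetric VPN tree, facet, partition inequality, complete description, series-parallel graph.

## 1 Introduction

Consider a network with a connected simple graph $G=(V,E)$ of routers and a nonempty set $P$ of clients, each client $p$ being attached to a router $r_p$. In the hose model of Duffield *et al.* [5], client $p$ may send up to $b_p^+$ and receive up to $b_p^-$ units of traffic. The VPN tree problem asks for a tree joining the clients, with the least total bandwidth that supports all traffic within these bounds. It is polynomially solvable when $\sum_p b_p^+=\sum_p b_p^-$ [9]. The remaining case, the *asymmetric VPN tree problem* (AVPNTP), is NP-hard [8].

Exact methods were developed in [4] for the AVPNTP and in [1] for VPNs of arbitrary topology. Our starting point is the paper of Diarrassouba, Liguori and Mahjoub [3], who associate a polytope $Q(H)$ with the AVPNTP. They show that a cut-set inequality defines a facet exactly when both shores induce 2-edge connected graphs, and they give three further classes of facets. We extend this work in three ways.

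1. We characterize the facets in two families that contain these four classes (Theorems 3.1 and 3.3). As in [3], $G$ is only required to contain a cycle. The cut-set theorem is the case of two parts, both labelled by routers.
2. We describe $Q(H)$ completely when $G$ is a cycle. With at least three clients, our families suffice for no other graph containing a cycle (Theorem 3.6).
3. For series-parallel $G$, we decompose any fractional tree into trees that meet all metric balls with the largest possible probability, simultaneously (Theorem 3.7). This gives a complete description of a coverage polytope, and an exact relaxation of the AVPNTP on these graphs (Corollary 4.1).

Partition inequalities are classical for Steiner problems [2]. Cut and subtour constraints containing assignment variables are used for connected facility location and its relatives [7,10], whose polytope is studied by Leitner *et al.* [11]. Our inequalities combine these two ideas; the contribution is their exact analysis for $Q(H)$.

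The closest predecessors of Theorem 3.7 are the descriptions of the tree polytope of series-parallel graphs by Goemans [6] and by Margot, Prodon and Liebling [13]. These correspond to balls of radius zero. If one core router is prescribed and costs are linear in distance, the problem becomes a single-source fixed-charge flow problem, studied on series-parallel graphs by Schaffers [16]. We have not been able to consult that report and claim no novelty for that special case. Theorem 3.7 needs neither a root nor linear costs.

Section 2 recalls the formulation and Section 3 contains the polyhedral results. Section 4 treats separation and the strength of the relaxation, and Section 5 concludes.

For $S\subseteq V$, we write $E(S)$ and $\delta(S)$ for the sets of edges with two ends and with exactly one end in $S$. We put $y(S)=\sum_{v\in S}y_v$, and similarly for other vectors, and $a^+=\max\{a,0\}$. A single vertex counts as a tree and as a 2-edge connected graph. A graph is *series-parallel* if it has no $K_4$ minor.

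## 2 AVPNTP formulation

By [8], the AVPNTP amounts to choosing a nonempty connected subgraph of $G$, the *core*, and assigning each client to a router of the core. Let $y$ and $z$ be the incidence vectors of the routers and edges of the core, and let $x_{pv}=1$ if $p$ is assigned to $v$. The cost is

$$\hat B\,z(E)+\sum_{p\in P}\sum_{v\in V}(b_p^++b_p^-)\bigl(1+d(r_p,v)\bigr)x_{pv},$$

where $\hat B=\min\{\sum_p b_p^+,\sum_p b_p^-\}$ and $d$ is the hop distance. With $x_p(S)=\sum_{v\in S}x_{pv}$, the constraints of [3] are

$$x_p(V)\ge1\qquad(p\in P),\tag{1a}$$
$$0\le x_{pv}\le y_v\le1\qquad(p\in P,\ v\in V),\tag{1b}$$
$$0\le z_e\le y_v\qquad(v\in V,\ e\in\delta(v)),\tag{1c}$$
$$z(\delta(S))\ge y_u+y_v-1\qquad(S\subset V,\ u\in S,\ v\notin S).\tag{1d}$$

A *solution* is an integer point of (1), that is, a core with at least one assignment for each client. The convex hull of the solutions is $Q(H)$, where $H$ denotes $G$ together with all assignment arcs. It is full-dimensional when $G$ contains a cycle [3, Theorem 3.1].

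The three further classes of [3] are

$$z(E)\ge y(V)-1,\tag{2}$$
$$x_{pv}\ge y_v-z_e\qquad(p\in P,\ \delta(v)=\{e\}),\tag{3}$$
$$z(E_K)\le y(V)-1\qquad((V,E_K)\text{ a spanning tree of }G).\tag{4}$$

As in [3], $\mathcal R_2^R$ is the polytope defined by (1)–(4).

## 3 Polyhedral analysis

Up to the end of Section 3.3, we assume that $G$ contains a cycle. Section 3.2 does not use this assumption. A solution is *tight* for an inequality if it satisfies it with equality.

### 3.1 Valid inequalities

#### 3.1.1 Labelled partition inequalities

Let $\pi=(V_1,\dots,V_k)$ be a partition of $V$, and let $\delta(\pi)$ be the set of edges between different parts. Each part is either a *router part*, labelled by a router $v_i\in V_i$, or a *client part*, labelled by a client $p_i$. Client parts are proper subsets of $V$ and have distinct labels. The *labelled partition inequality* is

$$z(\delta(\pi))\ge\sum_{i=1}^k h_i-1,\qquad h_i=\begin{cases}y_{v_i}&\text{for a router part,}\\ 1-x_{p_i}(V\setminus V_i)&\text{for a client part.}\end{cases}\tag{5}$$

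In any solution $h_i\le1$, and $h_i\le0$ if the core misses $V_i$. If the intersections of the core with the graphs $G[V_i]$ have $m$ components in total, then $z(\delta(\pi))\ge m-1\ge\sum_i h_i-1$. Hence (5) is valid, and a solution is tight exactly when the following hold.

- **(T1)** Each nonempty intersection of the core with a graph $G[V_i]$ is connected, and contracting these intersections turns the core into a tree.
- **(T2)** The core contains the label of each router part it meets.
- **(T3)** The label of a client part $V_i$ is assigned only within $V_i$ if the core meets $V_i$, and exactly once otherwise.

Since the client labels are distinct, every core satisfying (T1) and (T2) extends to a tight solution.

Call the components of the graphs $G[V_i]$ *cells*. We define a 0/1 matrix $M$ as follows. It has a row for each cell $C$ that lies in a client part and contains a cycle. It has a column for each pair $(i,W)$, where $V_i$ is a client part and $W$ is a component of $G-V_i$. The entry is 1 if $C\subseteq W$. Let $\nu$ be the number of columns. A matrix without rows has rank zero.

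**Theorem 3.1** *Inequality (5) defines a facet of $Q(H)$ if and only if*

*(i) every router part induces a 2-edge connected graph;*

*(ii) no client part induces a graph with an isolated vertex;*

*(iii) $\operatorname{rank}[M\mid\mathbf 1]=\nu$.*

*Under (i) and (ii), the face defined by (5) has codimension $\nu+1-\operatorname{rank}[M\mid\mathbf 1]$.*

**Proof.** Let $V_i$ be a router part. If $u\in V_i$ is not in the cell of $v_i$, tight solutions satisfy $y_u=0$. If $G[V_i]$ is connected and has a bridge $e$, with end $u$ on the side away from $v_i$, they satisfy $y_u=z_e$. If instead $V_i$ is a client part and $u$ is isolated in $G[V_i]$, they satisfy $x_{p_iu}=y_u$. None of these equations is a multiple of (5), so (i) and (ii) are necessary.

Assume (i) and (ii). The codimension of the face is the dimension of the space $\mathcal E$ of equations $a\cdot y+c\cdot z+w\cdot x=b$ satisfied by all tight solutions. We show that $\mathcal E$ is isomorphic to

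$$\mathcal L=\{(\omega,b)\in\mathbb R^\nu\times\mathbb R: M\omega=b\mathbf 1\},$$

which proves the theorem.

Take an equation in $\mathcal E$. For an edge $uu'$, let $\Gamma(uu')$ consist of this edge and the one or two whole cells containing its ends. This core satisfies (T1) and (T2).

Let $p$ be a client that is not a label. On $\Gamma(uu')$ it can be assigned to $u'$ alone or to both $u$ and $u'$, so $w_{pu}=0$ for every $u$. The same argument gives $w_{p_iu}=0$ for $u\in V_i$, since (ii) allows us to take $u'\in V_i$. If $u,u'\notin V_i$, then $p_i$ can be assigned to either of them, so $w_{p_iu}=w_{p_iu'}$. Thus $w_{p_iu}$ has a constant value $\omega_{iW}$ on each component $W$ of $G-V_i$. Every tight solution whose core lies in a cell $C$ therefore has

$$w\cdot x=\omega(C):=\sum_{(i,W):\,C\subseteq W}\omega_{iW}.$$

Let $C=V_i$ be a router part. Comparing the cores $G[C]$ and $G[C]-e$ gives $c_e=0$ for $e\in E(C)$. Growing a core from $v_i$ one vertex at a time gives $a_{v_i}=b-\omega(C)$ and $a_u=0$ for the other $u\in C$.

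Let $C$ be a cell of a client part. Single vertices give $a_u=b-\omega(C)$ on $C$, and single edges then give $c_e=\omega(C)-b$ on $E(C)$. If $C$ contains a cycle, adding an edge $e$ to a spanning tree of $G[C]$ gives $c_e=0$, so $\omega(C)=b$.

Finally, for $e\in\delta(\pi)$ the core $\Gamma(e)$ determines $c_e$. Hence $(\omega,b)$ lies in $\mathcal L$ and determines the equation. This defines an injective linear map $\mathcal E\to\mathcal L$.

To see that it is onto, let $\mu_C\in\{0,1\}$ indicate whether the core meets $C$, and let $E_W$ be the set of edges of $\delta(\pi)$ with an end in $W$. Tight solutions satisfy

$$1=\sum_C\mu_C-z(\delta(\pi)),\qquad x_{p_i}(W)=\sum_{C\subseteq W}\mu_C-z(E_W)\quad\text{for each column }(i,W).$$

The first identity follows from (T1). In the second, if the core misses $V_i$, both sides indicate whether the core lies in $W$. If the core meets $V_i$, root the tree of (T1) in $V_i$. The used edges of $E_W$ are then exactly the parent edges of the cells met in $W$, so both sides vanish.

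For $(\omega,b)\in\mathcal L$, these identities combine to

$$\sum_{(i,W)}\omega_{iW}\,x_{p_i}(W)-b=\sum_C(\omega(C)-b)\,\mu_C+(\text{a linear form in }z).$$

Client cells containing a cycle have coefficient zero. On tight solutions, $\mu_C=y(C)-z(E(C))$ for the other client cells, and $\mu_C=y_{v_i}$ for a router part $C=V_i$. Substituting gives an equation of $\mathcal E$ with image $(\omega,b)$. ∎

In the most natural cases, the rank condition is a simple graph condition.

**Corollary 3.2** *Suppose that all router parts induce 2-edge connected graphs.*

*(a) If there is no client part, (5) defines a facet.*

*(b) If $V_1$ is the only client part, (5) defines a facet if and only if $G-V_1$ is connected and $G[V_1]$ has a cycle and no isolated vertex.*

*(c) If all client parts induce connected graphs, (5) defines a facet if and only if, for each client part $V_i$, the graph $G[V_i]$ has a cycle and $G-V_i$ is connected.*

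**Proof.** In (a), $\nu=0$. In (b), $M$ is zero and $\nu\ge1$, so (iii) says that $\nu=1$ and $M$ has a row. In (c), with $m$ client parts, $M$ has at most $m$ rows and at least $m$ columns. So (iii) forces exactly $m$ of each, which is the stated condition. Conversely, that condition gives (ii) and $M=\mathbf 1\mathbf 1^{\mathsf T}-I$, so $[M\mid\mathbf 1]$ has rank $m$. ∎

With router labels only, the cases $k=1$, $k=2$ and $k=|V|$ of Theorem 3.1 are Theorems 3.3, 3.6 and 3.7 of [3]. Taking $V_1=V\setminus\{v\}$ in (b) shows that $x_{pv}\ge y_v-z(\delta(v))$ defines a facet exactly when $G-v$ has a cycle and no isolated vertex. This extends [3, Theorem 3.8] to routers of any degree.

#### 3.1.2 Subtree inequalities

For a client $p$ and a tree $K=(W,E_K)$ of $G$, the *subtree inequality* is

$$y(W)-z(E_K)+x_p(V\setminus W)\ge1.\tag{6}$$

It is valid because $y(W)-z(E_K)$ counts the components of the intersection of the core with $K$. A solution is tight in exactly two cases: this intersection is a tree and $p$ is assigned only within $W$, or it is empty and $p$ is assigned once. For $W=V$, (6) is (4), and the next result is [3, Theorem 3.9].

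**Theorem 3.3** *Inequality (6) defines a facet of $Q(H)$ if and only if $|W|\ge2$ and no component of $G-W$ is a tree joined to $W$ by exactly one edge.*

**Proof.** If $W=\{v\}$, tight solutions satisfy $x_{pv}=y_v$. If a component $C$ of $G-W$ is a tree with $\delta(C)=\{e\}$, they satisfy $x_p(C)=y(C)-z(E(C))-z_e$. So the conditions are necessary.

Assume them, and let $a\cdot y+c\cdot z+w\cdot x=b$ hold for all tight solutions. Varying the assignments on the core $G$ shows that $w_{qv}=0$ unless $q=p$ and $v\notin W$. Single vertices and single edges of $K$ give $a_v=b$ on $W$ and $c_e=-b$ on $E_K$. Comparing $K$ with $K+e$ gives $c_e=0$ on $E(W)\setminus E_K$.

Let $C$ be a component of $G-W$. The core $G[C]$ shows that $w_{pv}$ has a constant value $\omega$ on $C$. Single vertices and edges give $a_v=b-\omega$ on $C$ and $c_e=\omega-b$ on $E(C)\cup\delta(C)$. Extend $K$ to a spanning tree of $G[W\cup C]$. By hypothesis this tree omits some $e\in E(C)\cup\delta(C)$, and adding $e$ preserves tightness. Hence $\omega=b$, and the equation is a multiple of (6). ∎

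### 3.2 The tree face

The AVPNTP has an optimal solution whose core is a tree, so (2) may be imposed as an equation. Put $\chi(S)=y(S)-z(E(S))$. We call $(y,z)$ a *fractional tree* if

$$z\ge0,\qquad\chi(V)=1,\qquad\chi(S)\ge y_v\quad(v\in S\subseteq V).\tag{7}$$

Let $\mathcal R_3$ be the polytope defined by (1b), (7) and

$$\chi(S)+x_p(V\setminus S)\ge1\qquad(p\in P,\ S\subseteq V).\tag{8}$$

If the core is a tree, $\chi(S)$ counts the components that it induces on $S$. So all solutions with a tree core lie in $\mathcal R_3$. Given $\chi(V)=1$, the constraints (7) and (8) for $\emptyset\ne S\ne V$ are the inequalities (5) with one part $S$ and singleton router parts elsewhere.

**Lemma 3.4** *Every point of $\mathcal R_3$ satisfies (1), (5) and (6). In particular $\mathcal R_3\subseteq\mathcal R_2^R$.*

**Proof.** Taking $S=\emptyset$ in (8) gives (1a), and taking the ends of an edge in (7) gives (1c). Next, $1+z(\delta(\pi))=\sum_i\chi(V_i)\ge\sum_ih_i$, which is (5) and includes (1d). Finally $y(W)-z(E_K)\ge\chi(W)$, so (8) gives (6). ∎

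### 3.3 Cycles

The following construction is a variant of systematic sampling [12]. We use it here and in Section 3.4.

Consider a cycle $v_0,\dots,v_{n-1}$, with indices taken modulo $n$. Let $\eta_j,\gamma_j$ satisfy $0\le\gamma_j\le\min\{\eta_j,\eta_{j+1}\}$ and $\eta_j\le\alpha:=\sum_{i=0}^{n-1}(\eta_i-\gamma_i)$. For $j\in\mathbb Z$, define

$$J_j=[s_j,s_j+\eta_j),\qquad s_0=0,\qquad s_{j+1}=s_j+\eta_j-\gamma_j.$$

**Lemma 3.5** *For $\theta\in[0,\alpha)$, the indices $j$ with $\theta\in J_j$ are between one and $n$ consecutive integers, and so define a path $\Pi(\theta)$ of the cycle. This path contains $v_j$ on a set of measure $\eta_j$, and the edge $v_jv_{j+1}$ on a set of measure $\gamma_j$. It meets $\{v_i,\dots,v_j\}$ on a set of measure $\min\{\alpha,\sum_{l=i}^j\eta_l-\sum_{l=i}^{j-1}\gamma_l\}$.*

**Proof.** Both ends of $J_j$ are nondecreasing in $j$. The intervals $J_j$ and $J_{j+1}$ leave no gap and overlap in length $\gamma_j$. Moreover $J_{j+n}=J_j+\alpha$ is disjoint from $J_j$. This proves the first claim. The others follow by reducing $J_j$, $J_j\cap J_{j+1}$ and $J_i\cup\dots\cup J_j$ modulo $\alpha$. ∎

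**Theorem 3.6** *If $G$ is a cycle, then for any number of clients $Q(H)$ is described by (1a)–(1c), (2) and (6). If $G$ contains a cycle but is not a cycle, and $|P|\ge3$, then (1), (5) and (6) together do not describe $Q(H)$.*

**Proof.** Let $G$ be a cycle and let $(x,y,z)$ satisfy the stated system. We construct a random solution with this expectation.

Put $\varepsilon=z(E)-y(V)+1$. Then $\varepsilon\ge0$ by (2), and $z_e\ge\varepsilon$ by (6) with $K=G-e$. So Lemma 3.5 applies with $\eta=y-\varepsilon\mathbf 1$, $\gamma=z-\varepsilon\mathbf 1$ and $\alpha=1-\varepsilon$. Take the core $G$ with probability $\varepsilon$, and otherwise take $\Pi(\theta)$ with $\theta$ uniform. This core has marginals $(y,z)$. Let $U$ be its vertex set.

Let $I$ be a nonempty proper arc of the cycle, and let $(W,E_K)$ be the path $G-I$. Lemma 3.5 and (6) give

$$\Pr[U\subseteq I]=\bigl(1-y(W)+z(E_K)\bigr)^+\le x_p(I).$$

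A core inside a proper subset $A\subset V$ lies in one maximal arc of $A$. Hence $\Pr[U\subseteq A]\le x_p(A)$, and (1a) gives the same for $A=V$. By the supply–demand form of Hall's theorem, $p$ can be assigned to a random router of $U$ so that each $v$ is chosen with probability at most $x_{pv}$. Since $x_{pv}\le\Pr[v\in U]$, additional assignments can raise this probability to exactly $x_{pv}$. Doing this for each client, conditionally on the core, proves the first claim.

For the second claim, take a router $r$ with neighbours $a_1,a_2,a_3$, and clients $q_1,q_2,q_3$. Set

$$y_r=1,\qquad y_{a_i}=z_{ra_i}=\tfrac12,\qquad x_{q_ia_j}=\tfrac12\quad(j\ne i).\tag{9}$$

Assign the other clients to $r$, and set the remaining variables to zero. For $\{i,j,l\}=\{1,2,3\}$, the vector $(x_{q_i},y,z)$ is the average of the tree $ra_j$ with $q_i$ at $a_j$ and the tree $a_ira_l$ with $q_i$ at $a_l$. The same trees serve the other clients at $r$. Each constraint of $\mathcal R_3$ involves at most one client, so the point lies in $\mathcal R_3$ and Lemma 3.4 applies.

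If the point were a convex combination of solutions, each of their cores would meet every pair of $\{a_1,a_2,a_3\}$. Each would then contain two of these routers, contradicting $\sum_iy_{a_i}=3/2$. ∎

### 3.4 Series-parallel graphs

The obstruction (9) uses arbitrary assignments. In the AVPNTP, the cost of a client depends only on which balls around $r_p$ the core meets. For this information we obtain a complete description on all series-parallel graphs.

Give the edges arbitrary positive lengths, let $d$ be the shortest-path distance, and put $B(r,\rho)=\{v:d(r,v)\le\rho\}$ for $\rho\ge0$. For a fractional tree define

$$g(X)=\min\{\chi(S):X\subseteq S\subseteq V\}.$$

If a random tree $T$ has marginals $(y,z)$, then $\chi(S)$ is the expected number of components that $T$ induces on $S$. Hence $T$ meets $X$ with probability at most $g(X)$.

**Theorem 3.7** *Let $G$ be connected and series-parallel, with positive edge lengths. For every fractional tree $(y,z)$ there is a random tree $T$ of $G$ with marginals $(y,z)$ such that*

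$$\Pr[T\text{ meets }X]=g(X)\quad\text{for every ball }X.$$

*Consequently, consider the 0/1 vectors $(y,z,s)$ in which $(y,z)$ is a tree, $s$ is indexed by the balls, and $s_X=1$ only if the tree meets $X$. Their convex hull is described by (7) and $0\le s_X\le\chi(S)$ for $X\subseteq S\subseteq V$.*

We shall define a distribution on each edge and each triangle of a triangulation of $G$, and glue these together. We first set up the quantities involved.

#### 3.4.1 Branches and pieces

Assume $|V|\ge2$, the other case being trivial. Then (7) gives $y_u\ge z_{uv}\ge0$ for each edge $uv$. Perturb the lengths slightly to make them linearly independent over $\mathbb Q$. Every old ball is still a ball, and for each $v$ the distances $d(v,t)$, $t\in V$, are now distinct.

Add edges with $z_e=0$ to make $G$ a 2-tree [17], keeping $d$ and $\chi$ unchanged. A 2-tree is built from an edge by repeatedly adding a vertex adjacent to both ends of an existing edge. We use the following standard properties, which follow by induction on this construction (see [15]).

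- The incidence graph of edges and triangles is a tree, and its nodes containing a given vertex form a subtree.
- For an edge $uv$, each component of $G-\{u,v\}$ contains exactly one common neighbour of $u$ and $v$.
- Every minimal vertex set separating two vertices consists of the two ends of an edge.

The *branches* at an edge $uv$ are the edge itself, called the trivial branch, and, for each component of $G-\{u,v\}$, the subgraph formed by the edges with an end in that component. A *piece* $F$ with *poles* $u,v$ is a nonempty union of branches at $uv$. Its *interior* $F^\circ$ consists of its vertices other than the poles. If $r\notin F^\circ$ and $t\in F^\circ$, then

$$d(r,t)=\min\{d(r,u)+d(u,t),\ d(r,v)+d(v,t)\}.\tag{10}$$

For $\sigma\subseteq\{u,v\}$ and $X\subseteq V$, define

$$m_F^\sigma(X)=\min\{y(S)-z(E(F)\cap E(S\cup\sigma)):X\cap F^\circ\subseteq S\subseteq F^\circ\},$$

where $E(F)$ is the edge set of $F$. Put

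$$\gamma_F=-m_F^{uv}(\emptyset),\qquad n_F(X)=m_F^{uv}(X)+\gamma_F,\qquad\beta_F=n_F(V),$$

$$c_F^{u\to v}(a)=m_F^{v}(B(v,a))-m_F^{uv}(B(v,a))\qquad(0\le a<d(u,v)),$$

and $c_F^{u\to v}(a)=\infty$ for $a\ge d(u,v)$. All these quantities are additive over the branches of $F$, and $n_F\ge0$. The trivial branch has $\gamma=z_{uv}$ and $n\equiv0$.

In the construction, $\gamma_F$ will be the probability that $T$ joins $u$ to $v$ through $F$, and $\beta_F$ the probability that $T$ lies in $F^\circ$. The value $c_F^{u\to v}(a)$ measures the capacity of $F$ to lead from $u$ to within distance $a$ of $v$.

**Lemma 3.8** *We have $m_F^\sigma(\emptyset)=0$ for $|\sigma|\le1$, and $0\le\gamma_F\le\min\{y_u,y_v\}$. The function $c_F^{u\to v}$ is a nondecreasing right-continuous step function. It equals $\gamma_F$ at $0$ and jumps only at distances $d(v,t)$ with $t\in F^\circ\cup\{u\}$.*

**Proof.** The expression minimized in $m_F^\sigma$ is at least $\chi(S\cup\sigma)-y(\sigma)$, and it is at most $0$ for $S=\emptyset$. With (7), this gives the first sentence.

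Let $a\le a'<d(u,v)$. The function $S\mapsto y(S\cap F^\circ)-z(E(F)\cap E(S))$ is submodular on the vertex sets of $F$. Take minimizers for $m_F^v(B(v,a'))$ and $m_F^{uv}(B(v,a))$, with their poles included. Their intersection and union give

$$m_F^v(B(v,a))+m_F^{uv}(B(v,a'))\le m_F^v(B(v,a'))+m_F^{uv}(B(v,a)),$$

which is monotonicity. The rest follows from the definition. ∎

A nontrivial branch $D$ at $uv$ contains a unique common neighbour $w$ of $u$ and $v$. We call $uvw$ the triangle of $D$. The branch is the edge-disjoint union of a piece $F_1$ with poles $u,w$ and a piece $F_2$ with poles $w,v$, and $D^\circ$ is the disjoint union of $F_1^\circ$, $\{w\}$ and $F_2^\circ$. We abbreviate the subscripts $F_1,F_2$ to $1,2$.

**Lemma 3.9** *(a) For $0\le a<d(u,v)$,*

$$c_D^{u\to v}(a)=\begin{cases}\bigl(\min\{y_w,c_2^{w\to v}(a)\}-y_w+\gamma_1\bigr)^+&\text{if }a<d(w,v),\\ c_1^{u\to w}(a-d(w,v))&\text{otherwise.}\end{cases}$$

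*(b) Let $X=B(r,\rho)$ with $r\notin D^\circ$, and put $a=(\rho-d(r,u))^+$ and $b=(\rho-d(r,v))^+$. Then*

$$n_D(X)=n_1(X)+n_2(X)-\min\{y_w,\gamma_1+\gamma_2\}+\begin{cases}y_w&\text{if }w\in X,\\ \min\{y_w,c_1^{w\to u}(a)+c_2^{w\to v}(b)\}&\text{otherwise.}\end{cases}$$

**Proof.** In each minimum we distinguish whether $w\in S$. The choices in $F_1^\circ$ and $F_2^\circ$ are then independent.

(a) Let $X=B(v,a)$, so $u\notin X$. If $w\notin X$, then $X$ misses $F_1^\circ$ by (10). Lemma 3.8 gives

$$m_D^v(X)=m_2^{wv}(X)+\min\{y_w,\ c_2^{w\to v}(a)\},$$
$$m_D^{uv}(X)=m_2^{wv}(X)+\min\{y_w-\gamma_1,\ c_2^{w\to v}(a)\},$$

and we subtract. If $w\in X$, then $m_D^v(X)-m_D^{uv}(X)=m_1^w(X)-m_1^{uw}(X)$. By (10), $X$ agrees on $F_1^\circ$ with $B(w,a-d(w,v))$, and $a-d(w,v)<d(u,w)$. This gives the second formula.

(b) First, $\gamma_D=(\gamma_1+\gamma_2-y_w)^+=\gamma_1+\gamma_2-\min\{y_w,\gamma_1+\gamma_2\}$. If $w\in X$, then $m_D^{uv}(X)=m_1^{uw}(X)+m_2^{wv}(X)+y_w$. If $w\notin X$, then $a<d(u,w)$ and $b<d(v,w)$. By (10), $X$ then agrees with $B(u,a)$ on $F_1^\circ$ and with $B(v,b)$ on $F_2^\circ$, so

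$$m_D^{uv}(X)=m_1^{uw}(X)+m_2^{wv}(X)+\min\{y_w,\ c_1^{w\to u}(a)+c_2^{w\to v}(b)\}.$$

Adding $\gamma_D$ gives the claim in both cases. ∎

#### 3.4.2 Proof of Theorem 3.7

**Step 1: a distribution for each edge.** Regard $G$ as a piece with poles $u,v$. A *state* of the edge $uv$ has two entries, the first of which lists the ends that are *present*. The states are the following.

- $(\emptyset;D)$, with probability $\beta_D$, for each branch $D$.
- $(uv;D)$, with probability $\gamma_D$, for each branch $D$.
- $(u;a)$, for $0<a\le d(u,v)$. Their probabilities are fixed by requiring, for all $a\ge0$, that
$$\Pr[(uv;\cdot)\text{, or }(u;a')\text{ with }a'\le a]=\min\{y_u,c_G^{u\to v}(a)\}.\tag{11}$$
- $(v;a)$, defined symmetrically.

By Lemma 3.8 these probabilities are nonnegative, and $u$ and $v$ are present with probabilities $y_u$ and $y_v$. The total is $\beta_G+y_u+y_v-\gamma_G=\chi(V)=1$. We ignore events of probability zero throughout. In a state $(u;a)$ we then have $a=d(v,t)$ for a unique vertex $t$, called its *target*.

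**Step 2: a distribution for each triangle.** Let $\Delta$ be a triangle. At each edge $e$ of $\Delta$, call the branch containing the third vertex *inner*, and call the union $F(e)$ of the other branches *outer*. The three outer pieces partition $E$, and their interiors partition $V\setminus\Delta$. Hence

$$\alpha:=y(\Delta)-\sum_e\gamma_{F(e)}=g(\Delta)\ge\max_{v\in\Delta}y_v,\qquad\alpha+\sum_e\beta_{F(e)}=\chi(V)=1.$$

Each outcome of $\Delta$ will give a *view* of each of its edges. A view is a state in which the branch is specified only as inner or outer.

For each edge $e$ of $\Delta$ there is one outcome of probability $\beta_{F(e)}$. It views $e$ as $(\emptyset;\text{outer})$ and the other two edges as $(\emptyset;\text{inner})$.

The remaining outcomes are the points $\theta\in[0,\alpha)$, with Lebesgue measure. Apply Lemma 3.5 to $\Delta$ with the numbers $y_v$ and $\gamma_{F(e)}$. The present vertices are those of $\Pi(\theta)$.

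Write $\Delta=\{u,v,w\}$ in any order, and let $u$ be present. Then $\theta$ lies in exactly one interval $J_u$ representing $u$. One end of $J_u$ faces the adjacent interval representing $v$, and the other faces that of $w$. Let $\lambda(u,v)$ be the least $a$ such that $c_{F(uv)}^{u\to v}(a)$ is at least the distance from $\theta$ to the end facing $v$. Working modulo $\alpha$, we have:

$(*)$ The event $\lambda(u,v)\le a$ is the segment of $J_u$ of length $\min\{y_u,c_{F(uv)}^{u\to v}(a)\}$ at the end facing $v$.

In particular $\lambda(u,v)\le d(u,v)$, and $\lambda(u,v)=0$ exactly when $uv$ is an edge of $\Pi(\theta)$. Define

$$\lambda'(u,v)=\begin{cases}\lambda(w,v)&\text{if }\lambda(u,w)=0,\\ \lambda(u,w)+d(w,v)&\text{otherwise,}\end{cases}\qquad\varphi(u,v)=\min\{\lambda(u,v),\lambda'(u,v)\}.$$

Then $\lambda'(u,v)=0$ exactly when $\Pi(\theta)$ is the path $u,w,v$. So $\varphi(u,v)=0$ exactly when $v$ is present. The outcome $\theta$ views $uv$ as

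- $(\emptyset;\text{inner})$ if neither end is present;
- $(uv;\text{outer})$ if $uv$ is an edge of $\Pi(\theta)$, and $(uv;\text{inner})$ if $\Pi(\theta)$ is $u,w,v$;
- $(u;\varphi(u,v))$ if $u$ is the only present end, and symmetrically for $v$.

**Step 3: the distributions agree.** Let $D=F_1\cup F_2$ be the inner branch at $uv$, so that $F_1=F(uw)$ and $F_2=F(wv)$. Let $0\le a<d(u,v)$. We claim that the event $\lambda'(u,v)\le a$ is the segment of $J_u$ of length $\min\{y_u,c_D^{u\to v}(a)\}$ at the end facing $w$.

If $a<d(w,v)$, the event says that $\lambda(u,w)=0$ and $\lambda(w,v)\le a$. By $(*)$, the second condition is a segment of $J_w$ of length $\min\{y_w,c_2^{w\to v}(a)\}$ at the end facing $v$. The interval $J_u$ begins at distance $y_w-\gamma_1$ from that end, so Lemma 3.9(a) gives the claim. If $a\ge d(w,v)$, the event is $\lambda(u,w)\le a-d(w,v)$, because $\lambda(w,v)\le d(w,v)$. Again $(*)$ and Lemma 3.9(a) give the claim.

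The segments for $\lambda(u,v)\le a$ and $\lambda'(u,v)\le a$ start at opposite ends of $J_u$. By additivity,

$$\Pr[u\text{ present},\ \varphi(u,v)\le a]=\min\{y_u,\ c_{F(uv)}^{u\to v}(a)+c_D^{u\to v}(a)\}=\min\{y_u,c_G^{u\to v}(a)\}.$$

This matches (11), and for $a\ge d(u,v)$ both probabilities are $y_u$. The same holds with $u$ and $v$ exchanged. The views $(uv;\text{outer})$, $(uv;\text{inner})$ and $(\emptyset;\text{outer})$ have probabilities $\gamma_{F(uv)}$, $\gamma_D$ and $\beta_{F(uv)}$, as in Step 1. Only $(\emptyset;\text{inner})$ remains, so it has the right probability too.

Now root the edge–triangle incidence tree and sample its root. Sample every other node from its own distribution, conditioned on having the same view as its parent. Each node keeps its distribution, and adjacent nodes agree. In particular, all nodes containing a vertex agree on whether it is present.

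Let $T$ consist of the present vertices and of the edges $uv$ whose state is $(uv;\text{trivial branch})$. Its marginals are $(y,z)$, so it uses no added edge.

**Step 4: $T$ is a tree.** We prove two facts by induction on the size of a branch.

(A) *In state $(uv;D)$, $T$ contains a $u$–$v$ path.* This is clear for trivial $D$. Otherwise the triangle of $D$ has the path $u,w,v$. So $uw$ and $wv$ have states $(uw;D_1)$ and $(wv;D_2)$ with $D_i\subseteq F_i$, and induction applies.

(B) *In state $(\emptyset;D)$, some vertex is present, and all present vertices lie in $D^\circ$.* The branch $D$ is nontrivial since $\beta_D>0$. In its triangle, either $w$ is present, or one of $uw,wv$ has a state $(\emptyset;D')$ with $D'$ inside $D$. So a present vertex exists by induction. The triangle of any other nontrivial branch at $uv$ views $uv$ as $(\emptyset;\text{outer})$. Its third vertex is therefore absent, and its other two edges are viewed as $(\emptyset;\text{inner})$. Repeating this argument in their outer branches shows that the branch has no present vertex.

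By (B), $T$ is nonempty. If the absent vertices separated two present ones, they would contain a minimal separator, which is an edge with both ends absent. This contradicts (B). So the present vertices induce a connected subgraph, and $T$ is connected by (A).

Thus $|E(T)|\ge|V(T)|-1$. The two sides have equal expectations because $\chi(V)=1$. Hence $T$ is a tree with probability one.

**Step 5: the states bound distances.** We show:

(C) *If $uv$ has state $(u;a)$, then $d(v,T)\le a$.*

This is clear if the target $t$ is $u$. Otherwise $t\in D^\circ$ for a branch $D$ at $uv$, and we use induction on the size of $D$. In the triangle $uvw$ of $D$, Lemma 3.8 shows that $\lambda(u,v)$ is the distance from $v$ to a vertex outside $D^\circ$. Distances from $v$ are distinct, so $a=\lambda'(u,v)<\lambda(u,v)$.

If $\lambda(u,w)=0$, then $\lambda(w,v)=a$ and $\lambda'(w,v)=\lambda(u,v)>a$. So $wv$ has state $(w;a)$, with target in $F_2^\circ\cup\{w\}$, and induction applies.

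If $\lambda(u,w)>0$, then $w$ is absent and $\lambda'(u,w)=\lambda(u,v)+d(v,w)>a>\lambda(u,w)$. So $uw$ has state $(u;\lambda(u,w))$, with target in $F_1^\circ\cup\{u\}$. By induction, $d(v,T)\le d(v,w)+\lambda(u,w)=a$.

**Step 6: meeting a ball.** Fix $X=B(r,\rho)$. We show by induction on the size of $D$:

(D) *If $D$ is a branch at $uv$ and $r\notin D^\circ$, then $\Pr[uv\text{ has state }(\emptyset;D)\text{ and }T\text{ meets }X]\ge n_D(X)$.*

For trivial $D$ we have $n_D=0$. Otherwise the state $(\emptyset;D)$ splits into three disjoint events in the triangle of $D$: the edge $uw$ is viewed as $(\emptyset;\text{outer})$, the edge $wv$ is viewed as $(\emptyset;\text{outer})$, or $\Pi(\theta)=\{w\}$. By induction and additivity, the first two contribute at least $n_1(X)+n_2(X)$.

By $(*)$, the third event has probability $y_w-\min\{y_w,\gamma_1+\gamma_2\}$. If $w\in X$, Lemma 3.9(b) finishes the argument. If $w\notin X$, take $a,b$ as in that lemma. By $(*)$, the part of the third event on which $\lambda(w,u)\le a$ or $\lambda(w,v)\le b$ has probability

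$$\min\{y_w,c_1^{w\to u}(a)+c_2^{w\to v}(b)\}-\min\{y_w,\gamma_1+\gamma_2\}.$$

On this part $T$ meets $X$. Indeed, if $0<\lambda(w,u)\le a$, then $a=\rho-d(r,u)$, and (C) gives $d(u,T)\le\varphi(w,u)\le a$. The other case is symmetric. Lemma 3.9(b) now gives (D).

Finally, take any edge $ur$ and regard $G$ as a piece with poles $u,r$. By (D), the states with no present end contribute at least $n_G(X)$ to $\Pr[T\text{ meets }X]$. If $u\in X$, this probability is therefore at least

$$y_u+y_r-\gamma_G+n_G(X)=y_u+y_r+m_G^{ur}(X)=g(X).$$

If $u\notin X$, then by (11) and (C) it is at least

$$\min\{y_u,c_G^{u\to r}(\rho)\}+(y_r-\gamma_G)+n_G(X)=\min\{y_u+y_r+m_G^{ur}(X),\ y_r+m_G^r(X)\}=g(X).$$

The reverse inequality was noted before the theorem. This proves the first assertion.

The inequalities in the second assertion are clearly valid. Given a point satisfying them, we have $s_X\le g(X)$ for every ball $X$. Sample $T$. If $T$ meets $X$, set the coordinate of $X$ to 1 with probability $s_X/g(X)$, and otherwise set it to 0. The resulting 0/1 vector has the given point as its expectation. ∎

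## 4 Separation and strength of the relaxation

Constraints (7) and (8) can be separated by the minimum cut technique of Padberg and Wolsey [14]. Indeed,

$$\chi(S)=\sum_{v\in S}\bigl(y_v-\tfrac12z(\delta(v))\bigr)+\tfrac12z(\delta(S))$$

is a modular function plus a cut function. One minimum cut computation minimizes $\chi(S)$ over the sets containing a given router, and one minimizes $\chi(S)+x_p(V\setminus S)$ for a given client. So $|V|+|P|$ minimum cuts separate over $\mathcal R_3$. By Lemma 3.4, this enforces all inequalities (5) and (6).

**Corollary 4.1** *Let $G$ be connected and series-parallel, with positive edge lengths. Give $y$ and $z$ arbitrary real costs, and give $x_{pv}$ the cost $f_p(d(r_p,v))$, where each $f_p$ is nonnegative and nondecreasing. Then the minimum over $\mathcal R_3$ is attained at a solution. In particular, for any number of clients, $\mathcal R_3$ gives the optimal value of the AVPNTP on $G$.*

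**Proof.** Let $(x,y,z)$ be optimal over $\mathcal R_3$, and let $T$ be given by Theorem 3.7. For a ball $X$, choose $S\supseteq X$ attaining $g(X)$. Then (8) gives

$$x_p(V\setminus X)\ge x_p(V\setminus S)\ge1-g(X)=\Pr[T\text{ misses }X].$$

Let $0=\rho_0<\dots<\rho_l$ be the distances from $r_p$. Then

$$\sum_vf_p(d(r_p,v))\,x_{pv}=f_p(0)\,x_p(V)+\sum_{j<l}\bigl(f_p(\rho_{j+1})-f_p(\rho_j)\bigr)\,x_p\bigl(V\setminus B(r_p,\rho_j)\bigr)\ge\mathbb E\,f_p(d(r_p,T)).$$

Assign each client to a nearest router of $T$. This random solution lies in $\mathcal R_3$, and its expected cost is at most that of $(x,y,z)$. So one of its realizations is optimal. ∎

The next result compares $\mathcal R_3$ with the relaxation of [3] and shows where exactness stops.

**Proposition 4.2** *(a) On a cycle with $2m\ge4$ routers, there is a two-client AVPNTP instance whose optimum is at least $m+4$, while the minimum over $\mathcal R_2^R$ is at most $7$.*

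*(b) On a seven-vertex subdivision of $K_4$, there is an AVPNTP instance for which $\mathcal R_3$ is not exact.*

**Proof.** (a) Attach clients with thresholds $(b^+,b^-)=(1,1)$ and $(0,2)$ to antipodal routers. Then $\hat B=1$ and both clients have $b^++b^-=2$. A core with $k$ edges, at distances $d_1,d_2$ from these routers, costs at least $k+2d_1+2d_2+4\ge m+4$.

Now choose two disjoint edges, one at each of these routers. Put $z=\frac12$ on them and $y=\frac12$ on their ends, and assign each client half to each end of its edge. All other variables are zero. Since $y\le\frac12$, $z(E)=y(V)-1$ and no router has degree one, this point satisfies (1)–(4). Its cost is $7$.

(b) Join a router $r$ to $a_1,a_2,a_3$. For each $i$, add a router $t_i$ adjacent to the two $a_j$ with $j\ne i$. Attach a client $q_i$ with thresholds $(0,1)$ to $t_i$, and a client with thresholds $(1,4)$ to $r$. Then $\hat B=1$, and the point (9) lies in $\mathcal R_3$ and costs $12.5$.

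Every solution pays at least $8$ for the access links. We show that it pays at least $5$ more.

- If the core misses $r$, the last client pays at least $5$ more.
- If the core is $\{r\}$, the clients $q_i$ pay at least $6$ more.
- Otherwise the core contains $r$ and some $a_i$. Charge one core edge to each core router other than $r$. Each $t_j$ then accounts for at least $1$, as a core edge or as distance. If the core contains at least two of the $a_i$, they account for at least $2$. If it contains only $a_i$, this router accounts for $1$ and $t_i$ is at distance $2$.

So the optimum is at least $13$. ∎

By (a), $\mathcal R_2^R$ has integrality gap $\Omega(|V|)$ on graphs where $\mathcal R_3$ is exact. By (b), series-parallel graphs form the largest class, closed under minors and subdivisions, on whose connected members $\mathcal R_3$ is exact for the AVPNTP.

## 5 Conclusion

We have placed four facet classes of [3] in two larger families and determined exactly which members of these families define facets. They complete the description of $Q(H)$ on cycles. On series-parallel graphs, the coverage theorem makes a polynomially separable relaxation exact for all nonnegative assignment costs that are nondecreasing in distance.

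We have not described $Q(H)$ itself on all series-parallel graphs, and Theorem 3.6 shows that further inequalities are needed there. The behaviour of $\mathcal R_3$ within a Branch-and-Cut algorithm on general networks also remains to be tested.
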